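# On the complexity of normalized algorithms for pseudomonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Normalized projection algorithms for variational inequalities (VI) use the mapping $f$ only through $f/\|f\|$. This paper determines, up to a logarithmic factor, how fast such information can reduce the dual gap of a pseudomonotone VI on a compact convex set $C$ of diameter at most $D$. We assume that $f$ is pseudomonotone on a convex set containing $C$ and a ball centered in $C$ of radius comparable to $D$. On that set $f$ has a concave modulus of continuity $\omega$ and is bounded by $\omega(D)$. We prove that $O(\varepsilon^{-2}\ln^{5/2}(1/\varepsilon))$ evaluations of $f/\|f\|$ give a point with dual gap at most $8D\omega(\varepsilon D)$, in any dimension and without knowledge of $\omega$. For every $\omega$, no deterministic algorithm improves this by more than a logarithmic factor in high dimension, even with exact values of $f$. Only evaluations are counted, and the auxiliary work of the algorithm is exponential. An explicit projection algorithm reaches the same accuracy with $O(\varepsilon^{-4})$ evaluations. Both algorithms also handle bounded monotone mappings without continuity. We close with an application to Nash equilibria.

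*Keywords:* Variational inequality; Pseudomonotone; Normalized step; Dual gap function; Oracle complexity

## 1. Introduction

Given a nonempty compact convex set $C\subset R^n$ and a mapping $f$, the variational inequality problem asks for $x\in C$ with

$$\langle f(x),y-x\rangle\geqslant 0\quad\text{for all }y\in C. \tag{1.1}$$

Auslender [1] proposed the iteration

$$x^{k+1}=P_C\left[x^k-\gamma_k\frac{f(x^k)}{\|f(x^k)\|}\right], \tag{1.2}$$

whose steps require no constant related to $f$. Fukushima [2] replaced $C$ in it by a halfspace. Both assumed strong monotonicity. Yang [3] studied these algorithms under weak co-coercivity, and Bello Cruz and Iusem [4] under paramonotonicity. This line of work raises two questions. How large a class of VIs can be solved from the directions of $f$, with no prior knowledge of its constants? And how many directions are needed?

We answer them for *pseudomonotone* mappings [5], which are those satisfying

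$$\langle f(x),y-x\rangle\geqslant0\ \Longrightarrow\ \langle f(y),y-x\rangle\geqslant0. \tag{1.3}$$

This class contains all monotone mappings. Like (1.2), it is invariant under multiplication of $f$ by a positive function. We measure accuracy by the dual gap

$$G(x)=\sup_{y\in C}\langle f(y),x-y\rangle .$$

For continuous pseudomonotone $f$, the function $G$ is nonnegative on $C$ and vanishes exactly at the solutions of (1.1) [5,6].

For monotone mappings, $N$ evaluations give $G=O(N^{-1})$ in the Lipschitz case [7] and $G=O(N^{-1/2})$ in the bounded case (see, e.g., [8]). The proofs average the inequalities $\langle f(y),x^k-y\rangle\leqslant\langle f(x^k),x^k-y\rangle$, which (1.3) does not provide. Moreover, when they are applied to (1.2), the averaging weights involve $\|f(x^k)\|$.

For pseudomonotone mappings, the rates in [9,10] concern a residual or the primal gap $\max_{y\in C}\langle f(x),x-y\rangle$. So does the dimension-dependent ellipsoid method of [11]. These quantities can be arbitrarily small far from every solution (Example 1). Normalized steps overcome this difficulty in quasiconvex minimization [12–14], but the arguments rely on the ordering of the level sets, which a general VI lacks. We know of no earlier dimension-free bound on $G$ for general pseudomonotone VIs, even Lipschitz ones.

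Our main result is that, under the assumptions stated in the abstract, the best dimension-free guarantee for a deterministic algorithm after $N\geqslant2$ evaluations lies between constant multiples of

$$D\,\omega\big(D/\sqrt N\big)\qquad\text{and}\qquad D\,\omega\big(D/\sqrt N\big)\ln^{5/4}N. \tag{1.4}$$

One algorithm attains the upper bound for all $\omega$, and it sees only $f/\|f\|$. In the Lipschitz case the complexity of the dual gap is thus $\varepsilon^{-2}$ up to logarithms, against $\varepsilon^{-1}$ for monotone mappings. This is a statement about the number of evaluations, and the algorithm that proves it is not meant for computation.

The proof borrows several devices from online learning: predictors that are active only on some rounds [15], the choice of a point by a fixed point equation [16], the encoding of a function by its prediction errors [17], entropy minimization under all past constraints [18], and the von Neumann entropy [19]. Our contribution is the way they are combined. In particular, the last one is used to confine the evaluation points, so that every affine function has a short encoding along them (Lemma 3.4).

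Section 2 states the assumptions and analyzes an explicit algorithm built from (1.2). Section 3 proves the upper bound in (1.4), and Section 4 the lower bound. Section 5 treats Nash equilibria.

## 2. A basic projection algorithm with normalized steps

Throughout, $\|\cdot\|$ is the Euclidean norm and $B(x,r)$ is a closed ball. The set $C$, a bound $D$ on its diameter, a point $x^0\in C$ and the number $\rho$ below are given. The algorithms access $f$ only through

$$u(x)=f(x)/\|f(x)\|,\qquad x\in C,$$

with $u(x)=0$ when $f(x)=0$. Our main assumptions are the following.

$(A_1)$ $X$ is a convex set containing $C$ and $B(x^0,\rho)$, where $0<\rho\leqslant D$.

$(B_1)$ $f$ satisfies (1.3) for all $x,y\in X$.

$(C_1)$ There is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$, vanishing exactly at $0$, such that

$$\|f(x)-f(y)\|\leqslant\omega(\|x-y\|),\qquad \|f(x)\|\leqslant\omega(D),\qquad\forall x,y\in X.$$

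We also consider an alternative to these three.

$(A_2)$ $f$ is monotone on $C$ and $\|f\|\leqslant M$ there, with $M>0$. In this case we put $\rho=D$.

**Remark.** One may take $X=C$ if $C$ contains a ball of radius $\rho$. If $f$ is pseudomonotone on $R^n$, one may take $\rho=D$ whatever the shape of $C$. The set $X$ can always be chosen compact, and then every continuous $f$ satisfies $(C_1)$ for some $\omega$. For an $L$-Lipschitz mapping bounded by $M$ we have $\omega(t)=\max\{L,M/D\}\,t$. Continuous weakly co-coercive mappings satisfy $(A_2)$, with $M$ independent of the co-coercivity function.

In the algorithms and proofs of Sections 2 and 3 we translate and rescale so that $x^0=0$ and $D=1$. For $y\in C$ and $0\leqslant t\leqslant\rho$ put

$$y[t]=(1-t/\rho)\,y\in C .$$

Let $\mathcal A$ be the compact set of affine functions $a(x)=\langle v,x\rangle+v_0$ with $\|v\|\leqslant1$, $|v_0|\leqslant1$ and $a\leqslant\rho$ on $C$.

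We call $a\in\mathcal A$ a *test function* if there is $y\in C$ such that, for all $x\in C$,

$$0<t\leqslant a(x)\ \Longrightarrow\ \langle u(x),x-y[t]\rangle\geqslant t. \tag{2.1}$$

A point $\hat x\in C$ is *$\eta$-acceptable* if $a(\hat x)\leqslant\eta$ for every test function $a$. The algorithms will find such a point using only the existence of $x^*\in C$ with

$$\langle u(x),x-x^*\rangle\geqslant0,\qquad\forall x\in C. \tag{2.2}$$

**Lemma 2.1.** *Assume $(A_1)$–$(C_1)$. Let $0<\varepsilon\leqslant1/2$ and $\eta=\varepsilon\rho/D$. Then (2.2) holds for some $x^*\in C$, and every $\eta$-acceptable point $\hat x$ satisfies $G(\hat x)\leqslant8D\omega(\varepsilon D)$.*

**Proof.** Since $f$ is continuous and $C$ is compact, (1.1) has a solution $x^*$ [6], and (1.3) gives (2.2).

By concavity, $\omega(ks)\leqslant k\omega(s)$ for $k\geqslant1$. Fix $y\in C$ and put

$$a(x)=\rho\varepsilon\left(\frac{\langle f(y),x-y\rangle}{4\omega(\varepsilon)}-1\right).$$

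From $\varepsilon\|f(y)\|\leqslant\varepsilon\omega(1)\leqslant\omega(\varepsilon)$ we get $a\in\mathcal A$. Let $0<t\leqslant a(x)$ and $s=t/\rho\leqslant1$. Then

$$\langle f(y),x-y\rangle\geqslant4\omega(\varepsilon)(1+s/\varepsilon)>4\omega(s).$$

The point $y'=(1-s)y+s\rho\,u(x)$ lies in $X$, and $\|y'-y\|\leqslant2s$. Hence

$$\langle f(y'),x-y'\rangle\geqslant\langle f(y),x-y\rangle-\omega(2s)-2s\,\omega(1)>0 .$$

The contrapositive of (1.3) yields $\langle f(x),x-y'\rangle>0$. Thus $\|u(x)\|=1$ and $\langle u(x),x-y[t]\rangle>t$, so $a$ is a test function. Finally, $a(\hat x)\leqslant\rho\varepsilon$ means $\langle f(y),\hat x-y\rangle\leqslant8\omega(\varepsilon)$. □

**Lemma 2.2.** *Assume $(A_2)$. Then (2.2) holds for some $x^*\in C$, and every $\eta$-acceptable point $\hat x$ satisfies $G(\hat x)\leqslant2\eta MD$.*

**Proof.** By the Debrunner–Flor theorem [20], for every monotone mapping on a compact convex set $C$ there is $x^*\in C$ with $\langle f(x),x-x^*\rangle\geqslant0$ on $C$. This is (2.2).

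Fix $y\in C$ and put $a(x)=\langle f(y),x-y\rangle/(2M)$, so that $a\in\mathcal A$. If $0<t\leqslant a(x)$, monotonicity gives $\langle u(x),x-y\rangle\geqslant2t$. Since $\|y-y[t]\|\leqslant t$, (2.1) follows. □

We now run (1.2) in a small moving ball.

**Algorithm 1.** Given $\eta\in(0,1/2]$, let $r=\eta/2$, $m=\lceil64/r^2\rceil$ and $c=0$.

Step 1: Put $K=C\cap B(c,r)$ and $x^1=c$. Compute

$$x^{i+1}=P_K\Big[x^i-\frac r{\sqrt m}\,u(x^i)\Big],\qquad i=1,\dots,m,$$

and form the affine function $\ell(w)=\frac1m\sum_{i=1}^m\langle u(x^i),x^i-w\rangle$.

Step 2: If $\max_C\ell<r$, return $c$. Otherwise replace $c$ by a maximizer $c^+$ of $\ell$ on $K$ and go to Step 1.

**Theorem 2.1.** *Assume $(A_1)$–$(C_1)$ or $(A_2)$. Then Algorithm 1 returns an $\eta$-acceptable point after $O(\eta^{-4})$ evaluations of $u$.*

**Proof.** If a test function has $a(c)>\eta$, then $a>r$ on $K$, and (2.1) gives $\ell(y[r])\geqslant r$. So a returned point is $\eta$-acceptable.

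For $w\in K$, nonexpansiveness of $P_K$ gives

$$\|x^{i+1}-w\|^2\leqslant\|x^i-w\|^2-\frac{2r}{\sqrt m}\langle u(x^i),x^i-w\rangle+\frac{r^2}m .$$

Summing over $i$, we obtain $\ell\leqslant r/\sqrt m\leqslant r^2/8$ on $K$.

Suppose that $\max_C\ell\geqslant r$. As $C$ meets the interior of $B(c,r)$, there is a multiplier $\sigma\geqslant0$, equal to zero unless $\|c^+-c\|=r$, such that

$$\ell(w)\leqslant\ell(c^+)+\sigma\langle c^+-c,w-c^+\rangle,\qquad\forall w\in C.$$

Maximizing over $w$ gives $r\leqslant r^2/8+\sigma r$, so $\sigma\geqslant1/2$. By (2.2), $\ell(x^*)\geqslant0$, and therefore $\langle c^+-c,x^*-c^+\rangle\geqslant-r^2/4$. Consequently

$$\|c^+-x^*\|^2=\|c-x^*\|^2-r^2-2\langle c^+-c,x^*-c^+\rangle\leqslant\|c-x^*\|^2-r^2/2 .$$

Thus the center moves at most $2/r^2$ times. □

The next example shows that a small primal gap is no substitute for a small dual gap.

**Example 1.** Let $C=[0,1]$ and $f(x)=\kappa+\max\{0,1/2-|x|\}$, where $0<\kappa\leqslant1/2$. Since $f>0$, it is pseudomonotone on $R$, and $(A_1)$–$(C_1)$ hold with $\rho=D=1$ and $\omega(t)=t$. The only solution is $0$. At $x=1$ both the primal gap and the residual $|x-P_C[x-f(x)]|$ equal $\kappa$, which may be arbitrarily small. In contrast, $G(1)\geqslant1/2$.

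## 3. An algorithm with nearly optimal complexity

To reduce $\eta^{-4}$ to about $\eta^{-2}$, we keep all the test functions that are still compatible with the observed directions. If no point makes all of them small, some mixture of them is large everywhere on $C$. The next evaluation is chosen to rule out that mixture.

Fix $\eta\in(0,1/2]$ and put

$$\delta=\eta/25,\qquad\mu=\ln^{3/2}(1/\delta).$$

Write $\tilde x=(x,1)$ and identify affine functions with vectors of $R^{n+1}$, so that $a(x)=\langle a,\tilde x\rangle$. For $a\in\mathcal A$ and $x\in C$ we have $\|a\|,\|\tilde x\|\leqslant\sqrt2$. The evaluation points will be $x^1,x^2,\ldots\in C$, and $u^k=u(x^k)$. We need three constructions.

*Candidates.* Choose a finite set $W_0\subset\mathcal A\times C\times C$ such that every element of $\mathcal A\times C\times C$ is within $\delta$ of some element of $W_0$ in each component. Affine functions are compared here in the maximum norm on $C$. Let $W_k$ consist of those $\zeta=(a,y,z)\in W_{k-1}$ for which

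$$\langle u^k,x^k-z\rangle\geqslant-\delta,\qquad\langle u^k,x^k-y[t]\rangle\geqslant t-\delta\quad\text{whenever }0<t\leqslant a(x^k)-\delta. \tag{3.1}$$

*Words.* To each $\zeta=(a,y,z)\in W_0$ we attach a word $\theta_k(\zeta)$ of length $k$, a subspace $V_k\subset R^{n+1}$, and an estimate $\hat a_k\in V_k$ of $a$. Initially the word is empty, $V_0=\{0\}$ and $\hat a_0=0$. Let $\Gamma_k$ be the set of integer multiples of $\delta/(2k)$ in $[-2,2]$, so that $|\Gamma_k|\leqslant9k/\delta$.

- If $|a(x^k)-\hat a_{k-1}(x^k)|\leqslant\delta$, append the letter $*$ and keep the subspace and the estimate.
- Otherwise call round $k$ a *correction* for $\zeta$. Let $e$ be the normalized component of $\tilde x^k$ orthogonal to $V_{k-1}$, and let $s\in\Gamma_k$ be nearest to $\langle a,e\rangle$. Append the letter $s$, and put $V_k=V_{k-1}+Re$ and $\hat a_k=\hat a_{k-1}+se$.

Given the evaluation points, $\theta_k(\zeta)$ determines $\hat a_k$. In position $k$, assign probability $1-\delta/k^2$ to the letter $*$ and probability $\delta/(k^2|\Gamma_k|)$ to each other letter. Let $q_\theta$ be the product of these probabilities along a word $\theta$.

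**Lemma 3.1.** *At every correction the vector $e$ is well defined, and*

$$|\langle a,e\rangle|\,|\langle e,\tilde x^k\rangle|\geqslant\delta/2. \tag{3.2}$$

**Proof.** The vectors from the earlier corrections form an orthonormal basis of $V=V_{k-1}$. Hence

$$\|\hat a_{k-1}-P_Va\|^2\leqslant\sum_{j\geqslant1}\frac{\delta^2}{16j^2}\leqslant\frac{\delta^2}8,$$

and so $|\langle\hat a_{k-1}-P_Va,\tilde x^k\rangle|\leqslant\delta/2$. At a correction it follows that $|\langle a-P_Va,\tilde x^k\rangle|\geqslant\delta/2$. In particular $\tilde x^k\notin V$, and the last inner product equals $\langle a,e\rangle\langle e,\tilde x^k\rangle$. □

*The potential.* Let $\pi$ be a probability distribution on $W_0$, with expectation $E_\pi$. For words $\theta$ of length $k$ put

$$p_\theta=\pi\{\theta_k=\theta\},\qquad m_\theta=E_\pi[(y,z)\mid\theta_k=\theta]\in C\times C .$$

Also put

$$S(\pi)=E_\pi\big[\tilde y\tilde y^T+\tilde z\tilde z^T\big]+\tilde0\tilde0^T,\qquad\chi(s)=(s+\delta)\ln(1+s/\delta).$$

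The matrix $S(\pi)$ is positive semidefinite and has trace at most $5$. Omitting the terms with $p_\theta=0$, define

$$\Psi_k(\pi)=\sum_\theta p_\theta\|m_\theta\|^2+\delta\,\mathrm{KL}(p\,\|\,q)+\mu\operatorname{tr}\chi(S(\pi)), \tag{3.3}$$

where $\mathrm{KL}(p\|q)=\sum_\theta p_\theta\ln(p_\theta/q_\theta)$. All three terms are nonnegative, continuous and convex in $\pi$. For the first term, note that $p_\theta$ and $w_\theta=p_\theta m_\theta$ are linear in $\pi$ and that $\|w\|^2/p$ is convex.

Finally, for $\zeta=(a,y,z)\in W_0$ and $x\in C$ define

$$T_k(\zeta,x)=h\,y[t]+(1-h)z, \tag{3.4}$$

where $t=P_{[0,\rho]}\big(\hat a_k(x)-2\delta\big)$ and $h=\min\{1,t/\delta\}$. This is a point of $C$ that depends continuously on $x$.

**Algorithm 2.**

Step 0: Set $k=0$.

Step 1: If some $\hat x\in C$ satisfies $a(\hat x)<24\delta$ for all $(a,y,z)\in W_k$, return $\hat x$.

Step 2: Let $\pi_k$ minimize $\Psi_k$ over the set

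$$\Pi_k=\big\{\pi\ \big|\ \pi(W_k)=1,\ E_\pi a(x)\geqslant24\delta\ \text{ for all }x\in C\big\}.$$

Step 3: Choose $x^{k+1}\in C$ with $x^{k+1}=E_{\pi_k}T_k(\zeta,x^{k+1})$.

Step 4: Evaluate $u^{k+1}$ and update the candidates and their words. Increase $k$ by one and go to Step 1.

The algorithm is well defined, and its output is $\eta$-acceptable. Indeed, let $a$ be a test function, with $y$ as in (2.1). By (2.1) and (2.2), an element of $W_0$ within $\delta$ of $(a,y,x^*)$ satisfies (3.1) in every round. Hence a returned point has $a(\hat x)\leqslant25\delta=\eta$. Taking $a=0$ also shows that $W_k$ is never empty.

If Step 1 does not stop, the minimax theorem shows that the compact convex set $\Pi_k$ is nonempty. The point in Step 3 exists by Brouwer's theorem.

It remains to count the rounds. In the next three lemmas all indices refer to rounds in which Step 2 is reached. Put

$$\psi_k=\Psi_k(\pi_k),\qquad H_k=\big(S(\pi_k)+\delta I\big)^{1/2}-\sqrt\delta\,I,$$

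and let $\|\cdot\|_F$ be the Frobenius norm. We shall use the following consequence of Jensen's inequality. For probability vectors $p',p$ and any real vector $F$,

$$\mathrm{KL}(p'\|p)\geqslant\sum_\theta p'_\theta F_\theta-\ln\sum_\theta p_\theta \exp(F_\theta). \tag{3.5}$$

**Lemma 3.2.** (i) *Let $I_k(\zeta)$ be $1$ if round $k$ is a correction for $\zeta$, and $0$ otherwise. Then for every $\pi$,*

$$\Psi_k(\pi)-\Psi_{k-1}(\pi)\geqslant\delta\max\{0,\ E_\pi I_k-2\delta\}.$$

(ii) *Let $j\leqslant k$. Form $p_\theta,m_\theta$ from $\pi_j$ and $p'_\theta,m'_\theta$ from $\pi_k$, both with words of length $j$. Then $p'_\theta>0$ implies $p_\theta>0$, and*

$$\Psi_j(\pi_k)-\psi_j\geqslant\sum_\theta p'_\theta\|m'_\theta-m_\theta\|^2+\delta\,\mathrm{KL}(p'\|p)+\mu\|H_k-H_j\|_F^2. \tag{3.6}$$

*In particular,*

$$\mu\|H_k-H_j\|_F^2\leqslant\psi_k-\psi_j. \tag{3.7}$$

**Proof.** (i) Passing to longer words does not decrease the first term of (3.3), by Jensen's inequality, and does not affect the third. By the chain rule, the relative entropy grows by the average relative entropy of the $k$th letter given the preceding ones. This average is nonnegative. Applying (3.5) to the $k$th letter, with $F$ the indicator of the letters other than $*$, shows that it is also at least $E_\pi I_k-\ln(1+2\delta)\geqslant E_\pi I_k-2\delta$.

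(ii) Since $\Pi_k\subset\Pi_j$, the function $s\mapsto\Psi_j(\pi_j+s(\pi_k-\pi_j))$ on $[0,1]$ has its minimum at $0$. If $p_\theta=0<p'_\theta$ for some $\theta$, its increment is at most $\delta p'_\theta\,s\ln s+O(s)$. This is negative for small $s$, which is impossible.

The derivative at $0$ is therefore finite and nonnegative. Hence the left side of (3.6) is at least the sum, over the three terms of (3.3), of the value at $\pi_k$ minus the linearization at $\pi_j$. For the first two terms these differences are exactly the first two terms on the right of (3.6).

For the third, let $S=S(\pi_j)$ and $S'=S(\pi_k)$. Let $(\sigma_i,v_i)$ and $(\tau_l,w_l)$ be orthonormal systems of eigenpairs of $S'+\delta I$ and $S+\delta I$, respectively. Using $\ln(\sigma/\tau)\geqslant2(1-\sqrt{\tau/\sigma})$, we get

$$\begin{aligned}\operatorname{tr}\big[\chi(S')-\chi(S)-\chi'(S)(S'-S)\big]&=\sum_{i,l}\langle v_i,w_l\rangle^2\Big(\sigma_i\ln\frac{\sigma_i}{\tau_l}-\sigma_i+\tau_l\Big)\\&\geqslant\sum_{i,l}\langle v_i,w_l\rangle^2\big(\sqrt{\sigma_i}-\sqrt{\tau_l}\big)^2=\|H_k-H_j\|_F^2 .\end{aligned}$$

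This proves (3.6). Since $\psi_k\geqslant\Psi_j(\pi_k)$ by (i), (3.7) follows. □

The next lemma shows that every evaluation raises the potential.

**Lemma 3.3.** *For $k\geqslant1$ we have $\psi_k-\psi_{k-1}>\delta^2$.*

**Proof.** Suppose not. Write $E$ and $E'$ for expectation under $\pi_{k-1}$ and $\pi_k$, and use the notation of Lemma 3.2(ii) with $j=k-1$. Both brackets in

$$\psi_k-\psi_{k-1}=\big[\Psi_k(\pi_k)-\Psi_{k-1}(\pi_k)\big]+\big[\Psi_{k-1}(\pi_k)-\psi_{k-1}\big]$$

are nonnegative, so each is at most $\delta^2$. Lemma 3.2 and the Cauchy–Schwarz inequality give

$$E'I_k\leqslant3\delta,\qquad\sum_\theta p'_\theta\|m'_\theta-m_\theta\|\leqslant\delta,\qquad\mathrm{KL}(p'\|p)\leqslant\delta. \tag{3.8}$$

Put

$$b(\zeta)=\big\langle u^k,x^k-T_{k-1}(\zeta,x^k)\big\rangle\in[-1,1].$$

By Step 3, $Eb=0$. We claim that on $W_k$

$$b\geqslant-\delta-I_k,\qquad b\geqslant a(x^k)-5\delta-2I_k. \tag{3.9}$$

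If $I_k=1$, this follows from $b\geqslant-1$ and $a(x^k)\leqslant1$.

If $I_k=0$, then

$$a(x^k)-3\delta\leqslant\hat a_{k-1}(x^k)-2\delta\leqslant a(x^k)-\delta<\rho .$$

So the number $t$ in (3.4) satisfies $t\geqslant a(x^k)-3\delta$, and either $t=h=0$ or $0<t\leqslant a(x^k)-\delta$. In both cases (3.1) gives $b\geqslant ht-\delta$. Since $ht\geqslant\max\{0,t-\delta\}$, the claim follows.

Write $b^-=\max\{0,-b\}$. From (3.8), (3.9) and $\pi_k\in\Pi_k$ we obtain

$$E'b\geqslant13\delta,\qquad E'b^-\leqslant4\delta .$$

Let $b_\theta$ and $b'_\theta$ be the conditional means of $b$ given $\theta_{k-1}=\theta$, under $\pi_{k-1}$ and $\pi_k$ respectively. The numbers $t$ and $h$ depend on $\zeta$ only through this word. Hence $|b_\theta-b'_\theta|\leqslant\|m_\theta-m'_\theta\|$, and (3.8) together with Jensen's inequality yields

$$\sum_\theta p'_\theta b_\theta\geqslant12\delta,\qquad\sum_\theta p'_\theta (b_\theta)^-\leqslant5\delta .$$

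Apply (3.5) with $F_\theta=\ln(1+b_\theta/2)$. Here $\sum_\theta p_\theta\exp(F_\theta)=1+Eb/2=1$. Moreover $\ln(1+s/2)\geqslant s/3-s^-/2$ on $[-1,1]$. Therefore

$$\mathrm{KL}(p'\|p)\geqslant4\delta-\tfrac52\delta>\delta,$$

which contradicts (3.8). □

Along arbitrary points of $C$, an affine function may need about $\delta^{-2}$ corrections. The third term of (3.3) reduces this to about $\delta^{-1}$ along the points chosen by the algorithm.

**Lemma 3.4.** *Suppose that Step 2 is reached with $k=N\geqslant1$, and let $d=\lceil\log_2N\rceil$. For every $\zeta\in W_0$, the number $J$ of its corrections in rounds $1,\dots,N$ satisfies*

$$J\delta\leqslant21+6d\sqrt{\psi_N/\mu}.$$

**Proof.** Let the corrections occur in rounds $j_1+1,\dots,j_J+1$, and let $e_1,\dots,e_J$ be the corresponding orthonormal vectors.

By Step 3, $\tilde x^{j+1}$ is the $\pi_j$-expectation of a convex combination of $\tilde y$, $\tilde z$ and $\tilde0$. For a unit vector $e$, Jensen's inequality therefore gives

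$$|\langle e,\tilde x^{j+1}\rangle|\leqslant\langle e,S(\pi_j)e\rangle^{1/2}\leqslant\|H_je\|+\sqrt\delta .$$

Sum (3.2) over the corrections and use $\sum_i\langle a,e_i\rangle^2\leqslant2$. We get

$$\frac{J\delta}2\leqslant\sqrt2\,\Big(\sum_{i=1}^J\|H_{j_i}e_i\|^2\Big)^{1/2}+\sqrt{2J\delta}. \tag{3.10}$$

We bound the sum by the dyadic decomposition used in the Rademacher–Menshov inequality. For $0\leqslant j<N$ let $j(l)=2^l\lfloor j/2^l\rfloor$. Then

$$H_j=H_0+\sum_{l=0}^{d-1}\big(H_{j(l)}-H_{j(l+1)}\big).$$

For fixed $l$, each nonzero difference here is one of the matrices $H_{(s+1)2^l}-H_{s2^l}$, where $s\geqslant0$ is an integer and $(s+1)2^l\leqslant N$. Every matrix $A$ satisfies $\sum_i\|Ae_i\|^2\leqslant\|A\|_F^2$. Hence, by (3.7) and $\psi_0\geqslant0$,

$$\sum_i\big\|\big(H_{j_i(l)}-H_{j_i(l+1)}\big)e_i\big\|^2\leqslant\sum_s\big\|H_{(s+1)2^l}-H_{s2^l}\big\|_F^2\leqslant\frac{\psi_N}\mu .$$

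Also $\|H_0\|_F^2\leqslant\operatorname{tr}S(\pi_0)\leqslant5$. Minkowski's inequality now gives

$$\Big(\sum_i\|H_{j_i}e_i\|^2\Big)^{1/2}\leqslant\sqrt5+d\sqrt{\psi_N/\mu}.$$

Insert this in (3.10) and use $\sqrt{2J\delta}\leqslant J\delta/4+2$. □

We can now prove the main result.

**Theorem 3.1.** *Assume $(A_1)$–$(C_1)$. Let $0<\varepsilon\leqslant1/2$ and $\eta=\varepsilon\rho/D$. Then Algorithm 2 stops after at most*

$$c\,\eta^{-2}\ln^{5/2}(1/\eta) \tag{3.11}$$

*evaluations of $u$, where $c$ is an absolute constant. Its output $\hat x\in C$ satisfies*

$$G(\hat x)\leqslant8D\,\omega(\varepsilon D).$$

**Proof.** The output is $\eta$-acceptable, so the bound on $G$ follows from Lemma 2.1.

Suppose that Step 2 is reached with $k=N\geqslant1$. Put $\Lambda=\ln(N/\delta)$. Since $\delta\leqslant1/50$, we have $\Lambda>3$, $d\leqslant2\Lambda$ and $1\leqslant\mu\leqslant\Lambda^{3/2}$.

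We estimate the three terms of $\psi_N$. The first is at most $2$. For the second, a word with $J$ corrections satisfies

$$\ln(1/q_\theta)\leqslant1+J\ln(9N^3/\delta^2)\leqslant1+3J\Lambda,$$

and $\mathrm{KL}(p\|q)$ is at most the largest value of $\ln(1/q_\theta)$ over the words that occur. For the third, $\chi(s)\leqslant s\,(1+\ln(1+5/\delta))\leqslant2\Lambda s$ on $[0,5]$, so that term is at most $10\mu\Lambda$. By Lemma 3.4,

$$\psi_N\leqslant3+63\Lambda+36\Lambda^2\sqrt{\psi_N/\mu}+10\mu\Lambda .$$

Since $36\Lambda^2\sqrt{\psi_N/\mu}\leqslant\psi_N/2+648\Lambda^4/\mu$, it follows that $\psi_N\leqslant c_1\Lambda^4/\mu$ with an absolute constant $c_1$. On the other hand, $\psi_N\geqslant N\delta^2$ by Lemma 3.3. Thus

$$N\leqslant c_1\delta^{-2}\Lambda^4/\mu. \tag{3.12}$$

In particular $\exp(\Lambda)\leqslant c_1\delta^{-3}\Lambda^4$, which implies $\Lambda\leqslant c_2\ln(1/\delta)$ with an absolute constant $c_2$. Now (3.12) gives $N\leqslant c_1c_2^4\,\delta^{-2}\ln^{5/2}(1/\delta)$. The algorithm stops after at most one more evaluation than the largest such $N$, which proves (3.11). □

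The count used nothing about $f$ except (2.2). Lemma 2.2 therefore gives a second result.

**Theorem 3.2.** *Assume $(A_2)$ and let $0<\eta\leqslant1/2$. Then the number of evaluations of $u$ in Algorithm 2 is bounded by (3.11), and the output satisfies $G(\hat x)\leqslant2\eta MD$.*

**Remark.** For $D/\rho$ bounded, take $\varepsilon$ of order $N^{-1/2}\ln^{5/4}N$ in Theorem 3.1. Concavity of $\omega$ then gives the upper bound in (1.4); for small $N$ the trivial bound $G\leqslant D\omega(D)$ suffices. Since the output depends only on $u$, the same point satisfies the estimate for every positive multiple of $f$ that obeys $(C_1)$, each with its own modulus. Theorem 3.2 shows that the classical rate $N^{-1/2}$ for bounded monotone mappings survives, up to a logarithmic factor, when the lengths $\|f(x^k)\|$ are withheld.

## 4. A lower bound

We now show that exact values of $f$ do not give a better rate. The construction adapts the resisting oracle of Nemirovski and Yudin [21], with local smoothing as in [22].

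**Theorem 4.1.** *Let $\omega$ be as in $(C_1)$, let $N\geqslant1$, $n=2N$ and $C=B(0,D/2)$. Consider any deterministic algorithm that evaluates $f$ at $N$ points of $R^n$ and returns $\hat x\in C$. There is a mapping $f$ satisfying $(A_1)$–$(C_1)$, with $X=R^n$ and $\rho=D$, for which*

$$G(\hat x)\geqslant\frac D{128}\,\omega\Big(\frac D{\sqrt N}\Big).$$

**Proof.** Scale so that $D=1$, and put

$$\beta=\frac1{\sqrt{8N}},\qquad\tau=\frac\beta{4(N+1)},\qquad\lambda=\frac\tau4,\qquad\kappa=\frac{\omega(2\lambda)}4 .$$

For a convex $1$-Lipschitz function $F$ on $R^n$ let

$$g_F(x)=\big(x-\operatorname{prox}_{\lambda F}(x)\big)/\lambda$$

be the gradient of its Moreau envelope. It is monotone, $1/\lambda$-Lipschitz and of norm at most $1$. The proximal point lies in $B(x,\lambda)$, so $g_F(x)$ depends only on the restriction of $F$ to $B(x,2\lambda)=B(x,\tau/2)$.

At the $k$th query $x^k$, choose among the unused coordinates an index $i_k$ with the largest $|x^k_i|$. Choose $\sigma_{i_k}=\pm1$ with $\sigma_{i_k}x^k_{i_k}\geqslant0$, and answer $\kappa g_{F_k}(x^k)$, where

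$$F_k(x)=\max_{j\leqslant k}\,(\sigma_{i_j}x_{i_j}-j\tau).$$

When $\hat x$ is returned, let $U$ be the set of the $N$ unused coordinates. For $i\in U$ choose $\sigma_i=\pm1$ with $\sigma_i\hat x_i\geqslant0$. Let $v$ be the unit vector with entries $\sigma_i/\sqrt N$ on $U$ and $0$ elsewhere. Let $y=-\beta(\sigma_1,\dots,\sigma_n)$, which lies in $C$. Define

$$\ell(x)=\frac{\langle v,x\rangle}{4\sqrt N}-\frac\beta4,\qquad F=\max\{F_N,\ell\},$$

$$f(x)=\kappa\,g_F(x)+\tfrac12\,\omega\big(\max\{0,\ \beta/8-\|x-y\|\}\big)\,v .$$

*The answers agree with $f$.* By the choice of $i_k$, the function $\ell$ and all pieces of $F_N$ with $j>k$ are at most $|x^k_{i_k}|-(k+1)\tau$ at $x^k$. This is $\tau$ below the $k$th piece. So $F=F_k$ on $B(x^k,\tau/2)$, and $g_F(x^k)=g_{F_k}(x^k)$. Looking at coordinate $i_k$, we also see that $\|x^k-y\|\geqslant\beta$. Thus the second term of $f$ vanishes at $x^k$.

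*The assumptions hold.* We have $F_N(y)\leqslant-\beta$ and $\ell(y)=-\beta/2$, so $F=\ell$ on $B(y,\beta/4)$. Hence $g_F=v/(4\sqrt N)$ on $B(y,\beta/8)$. It follows that $f$ is the product of a positive function and the monotone mapping $g_F$, and so it is pseudomonotone.

By concavity, $\kappa\min\{2,t/\lambda\}\leqslant\omega(t)/2$ for $t\geqslant0$, and $\omega$ is subadditive. Thus each of the two terms of $f$ has modulus of continuity $\omega/2$. Each also has norm at most $\omega(1)/2$, so $(C_1)$ holds.

*The gap is large.* We have $\langle v,\hat x-y\rangle\geqslant\beta\sqrt N=1/\sqrt8$. Therefore

$$G(\hat x)\geqslant\langle f(y),\hat x-y\rangle\geqslant\frac{\omega(\beta/8)}{2\sqrt8}\geqslant\frac{\omega(N^{-1/2})}{128}.\qquad\square$$

## 5. An application

Consider a game in which player $i$ chooses $x_i$ in a compact convex set $K_i$ and has a continuously differentiable cost $\varphi_i(x)$. Put $C=\prod_iK_i$ and $f=(\nabla_{x_i}\varphi_i)_i$.

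If the costs are not convex in the players' own variables, a small primal gap expresses only approximate first-order stationarity. A player may then still gain much by a distant move. This already happens for one player whose cost is a primitive of the mapping in Example 1. The dual gap controls all deviations.

**Theorem 5.1.** *Assume that $f$ satisfies $(A_1)$–$(C_1)$ with $\omega(t)=Lt$. Let $0<\varepsilon\leqslant1/8$ and $\eta=\varepsilon\rho/D$. Then the output $\hat x$ of Algorithm 1 or Algorithm 2 satisfies*

$$\varphi_i(\hat x)-\min_{w_i\in K_i}\varphi_i(w_i,\hat x_{-i})\leqslant8\varepsilon LD^2\Big(1+\ln\frac1{8\varepsilon}\Big)$$

*for every player $i$.*

**Proof.** Fix $i$ and $w_i\in K_i$, and put $v=\hat x-(w_i,\hat x_{-i})$. For $0<t\leqslant1$ the point $\hat x-tv$ lies in $C$. By Lemma 2.1,

$$t\,\langle f(\hat x-tv),v\rangle\leqslant G(\hat x)\leqslant8\varepsilon LD^2 .$$

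By $(C_1)$ we also have $\langle f(\hat x-tv),v\rangle\leqslant LD^2$. Only the $i$th block of $v$ is nonzero, so

$$\varphi_i(\hat x)-\varphi_i(\hat x-v)=\int_0^1\langle f(\hat x-tv),v\rangle\,dt\leqslant LD^2\int_0^1\min\Big\{1,\frac{8\varepsilon}t\Big\}\,dt .$$

The last integral equals $8\varepsilon\,(1+\ln(1/(8\varepsilon)))$. □

Thus, for fixed $L$, $D$ and $\rho$, an $\varepsilon$-Nash equilibrium of such a game can be found from $\varepsilon^{-2}$ directions of $f$, up to logarithmic factors. The count does not otherwise depend on the number of players or on the dimension.

Some questions remain. We have not determined whether the logarithm in (1.4) is necessary, nor the best dependence on $D/\rho$. Also, Algorithm 2 handles exponentially many candidates and solves a fixed point problem in each round. It is open whether its complexity can be attained by a method that, like Algorithm 1, uses only projections and linear optimization.
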